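# A short proof of the product form of transfer functions in consensus systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper revisits the product form found by Herman, Martinec and Sebek for the transfer function between two nodes of a network of identical SISO agents. The formula holds for agents of any order and for any directed graph with positive weights, provided that the feedback loop is well posed and the output node can be reached from the input node. We derive it from Cramer's rule and the definition of the determinant. No eigenvectors, spanning forests or powers of the Laplacian are used, and the Laplacian need not be diagonalizable. The same computation gives the known expansion of the numerator over paths.

## I. Introduction

The response of a network of identical agents depends both on the agent model and on the communication graph. For the poles, the two influences are easy to separate: each Laplacian eigenvalue acts as a feedback gain around one agent [2]. The zeros depend also on where the input and the output are placed. For single integrators they were studied in [3], [4].

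Herman, Martinec and Sebek [1, Theorem 3] showed that, for agents of any order, the numerator factors in the same manner as the denominator. Their proof decomposes the system into modes, brings the modes to a common denominator and expands the result in symmetric functions of the eigenvalues. The coefficients are then identified using three lemmas and the forest matrices of [5]. The calculation is written out for a diagonalizable Laplacian and is stated to extend to larger Jordan blocks.

We know of no other proof of the complete statement, but its two parts have been studied separately. The first is the passage from integrators to general agents, which amounts to replacing $s$ by the reciprocal of the agent model. This is the generalized frequency variable of [6]. The paper [7, Theorem 4] uses it to locate the zeros of a homogeneous network.

The second part is to find the degree and the leading coefficient of the single-integrator numerator. Powers of the Laplacian $L$ are used for this in [3] and, with a corrected argument, in [1]. Closest to our approach is [8, Lemma 1], which expands a minor over permutations and obtains the coefficient up to sign, for unweighted graphs and distinct nodes. The gain of a weighted network is given in [9], and nonlinear agents on undirected graphs are treated in [10, Proposition 2].

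The shortest complete proof that we can assemble from these works needs three steps besides the substitution: an expansion of $(sI+L)^{-1}$ at infinity, a lemma on the entries of $L^k$, and a comparison of coefficients. In this paper one finite identity replaces these steps. The key points are:

1. Sorting the terms of one determinant by paths gives the single-integrator numerator, with its degree and leading coefficient (Lemma 1).
2. Cramer's rule then gives the product form for every well-posed network in which the output node is reachable from the input node (Theorem 2).
3. Theorems 8 and 9 of [1], proved there separately, need no further argument (Section V).

Neither the theorem nor the tools are new. The path expansion of a cofactor goes back to the flow-graph formulas of Mason and Coates [11], [12]; see [13] for a matrix treatment. Our contribution is to show that this expansion and the substitution of [6], [7] make up the whole proof. Both are proved below, and no result of the cited papers is assumed.

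*Notation:* The identity matrix is $I$ and its $i$th column is $e_i$. The coefficient of $s^i$ in a polynomial $h(s)$ is $h_i$. Roots and eigenvalues may be complex and are listed with algebraic multiplicity. An empty product and the determinant of an empty matrix equal one.

## II. Graph theory

Consider a directed graph on the vertices $1,\dots,N$. Let $a_{ij}>0$ be the weight of the arc from $j$ to $i$, and put $a_{ij}=0$ if there is no such arc. The Laplacian is

$$
L=D-A,\qquad A=[a_{ij}],\qquad D=\operatorname{diag}\Big(\sum_j a_{ij}\Big). \tag{1}
$$

A *path* $\pi$ from $c$ to $o$ is a sequence of distinct vertices $c=\nu_0,\nu_1,\dots,\nu_l=o$ with an arc from each vertex to the next. Its length is $l(\pi)=l$, and its weight $\vartheta(\pi)$ is the product of the weights of its arcs. If $c=o$, the only path has length zero and weight one.

The vertex $o$ is *reachable* from $c$ if such a path exists. In that case the distance $\delta_{co}$ is the smallest length of a path from $c$ to $o$, and

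$$
\vartheta_{co}=\sum_{\pi:\ l(\pi)=\delta_{co}}\vartheta(\pi)>0 \tag{2}
$$

is the total weight of the shortest paths. We write $\bar L_\pi$ for the principal submatrix of $L$ on the $N-1-l(\pi)$ vertices that do not lie on $\pi$.

## III. System model

We use the model of [1]. Each vertex carries a plant $b(s)/a(s)$ in series with a controller $q(s)/p(s)$, so its open loop is

$$
M(s)=\frac{b(s)q(s)}{a(s)p(s)}.
$$

The four polynomials have arbitrary degrees and need not be coprime. An external input $r_c$ enters at the *controlling node* $c$, and the vector $y$ of outputs satisfies

$$
y=M(s)\,\big(-Ly+e_c r_c\big). \tag{3}
$$

The network is *well posed* if (3) determines $y$, that is, if $\det(I+M(s)L)$ is not identically zero. This determinant equals $\prod_i(1+\lambda_iM(s))$, where $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $L$. Hence the condition always holds when $M$ is not constant.

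**Problem statement.** For an *observing node* $o$, factor the transfer function $T_{co}(s)=y_o(s)/r_c(s)$ in terms of the agent model and the graph.

## IV. Transfer functions in graphs

### A. Single integrator dynamics

For $M(s)=1/s$, equation (3) reads $(sI+L)y=e_cr_c$. Let $K(s)=[k_{ij}]$ be the matrix $sI+L$ with its column $o$ replaced by $e_c$. Cramer's rule gives $T_{co}(s)=h(s)/g(s)$ with

$$
h(s)=\det K(s),\qquad g(s)=\det(sI+L)=\prod_{i=1}^N(s+\lambda_i). \tag{4}
$$

Common factors are not cancelled. Expansion along column $o$ shows that $h(s)=e_o^T\operatorname{adj}(sI+L)\,e_c$, so $h$ is the numerator polynomial of [1].

**Lemma 1.** *The numerator is*

$$
h(s)=\sum_{\pi}\vartheta(\pi)\,\det\big(sI+\bar L_\pi\big), \tag{5}
$$

*where $\pi$ runs over all paths from $c$ to $o$. If $o$ is reachable from $c$, then $h$ has degree $N-1-\delta_{co}$ and leading coefficient $\vartheta_{co}$.*

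*Proof.* By definition,

$$
\det K=\sum_\sigma \operatorname{sgn}(\sigma)\prod_{j=1}^N k_{\sigma(j),j},
$$

where $\sigma$ runs over the permutations of the vertices. Column $o$ is $e_c$, so a nonzero term has $\sigma(o)=c$. The cycle of $\sigma$ through $o$ is therefore

$$
c=\nu_0\mapsto\nu_1\mapsto\dots\mapsto\nu_l=o\mapsto c .
$$

It selects the entry $k_{co}=1$ and the $l$ entries $-a_{\nu_{m+1}\nu_m}$, $0\le m<l$. In a nonzero term, $\pi=(\nu_0,\dots,\nu_l)$ is thus a path, and these entries multiply to $(-1)^l\vartheta(\pi)$. The sign of the cycle is also $(-1)^l$, so the cycle contributes $\vartheta(\pi)$.

For fixed $\pi$, the rest of $\sigma$ is an arbitrary permutation of the vertices outside $\pi$, where $K$ agrees with $sI+L$. Summing over these permutations gives $\det(sI+\bar L_\pi)$, which proves (5).

This determinant is monic of degree $N-1-l(\pi)$. The highest power in (5) thus comes from the shortest paths, and its coefficient is $\vartheta_{co}>0$. ∎

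Unlike the minor used in [8], the matrix $K$ has its rows and columns indexed by the same vertices. This is why the signs cancel at once and the case $c=o$ needs no separate treatment.

### B. Higher order dynamics

We can now prove the main theorem of [1].

**Theorem 2** ([1, Theorem 3])**.** *Let the network (3) be well posed and let $o$ be reachable from $c$. Then*

$$
T_{co}(s)=\vartheta_{co}\,
\frac{[b(s)q(s)]^{1+\delta_{co}}\displaystyle\prod_{i=1}^{N-1-\delta_{co}}\big(a(s)p(s)+\gamma_i\,b(s)q(s)\big)}
{\displaystyle\prod_{i=1}^{N}\big(a(s)p(s)+\lambda_i\,b(s)q(s)\big)}, \tag{6}
$$

*where $-\gamma_i$ are the roots of $h(s)$, and $\vartheta_{co}=h_{N-1-\delta_{co}}$ is the total weight of the shortest paths from $c$ to $o$.*

*Proof.* If $bq$ is the zero polynomial, both sides vanish. Otherwise put $z=1/M=ap/(bq)$. Dividing (3) by $M$ gives

$$
(zI+L)\,y=e_cr_c .
$$

By well-posedness, this linear system over the rational functions is nonsingular. Cramer's rule and Lemma 1 yield

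$$
T_{co}(s)=\frac{h(z)}{g(z)}
=\vartheta_{co}\,\frac{\prod_{i=1}^{N-1-\delta_{co}}(z+\gamma_i)}{\prod_{i=1}^{N}(z+\lambda_i)} .
$$

Multiplying the numerator and the denominator by $(bq)^N$ gives (6). ∎

The two hypotheses only ensure that $T_{co}$ and $\delta_{co}$ are defined, so they are implicit in [1] as well. If $o$ is not reachable from $c$, the sum (5) is empty and the same argument gives $T_{co}=0$.

The proof also explains the exponent $1+\delta_{co}$. It is the number of vertices on a shortest path, and each of them lowers the degree of the determinant in (5) by one.

## V. Relations to the reduced Laplacian

In [1], the description of the gains $\gamma_i$ by submatrices of $L$ comes after the product form and is proved by a graph reduction. Here it is already available, since (5) is the statement of [1, Theorem 9]. The next corollary is [1, Theorem 8], which was found independently in [4].

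**Corollary 3.** *If there is exactly one path $\pi$ from $c$ to $o$, then $h(s)=\vartheta_{co}\det(sI+\bar L_\pi)$, and the gains $\gamma_i$ are the eigenvalues of $\bar L_\pi$.*

*Proof.* The sum (5) has a single term. ∎

The proofs in Section IV never use the values on the diagonal of $L$, and positivity of the weights serves only to give $\vartheta_{co}\ne0$. Under its two hypotheses, Theorem 2 therefore holds for any diagonal matrix $D$ in (1), as in networks with pinned agents. It also holds for weights of either sign, as long as $\vartheta_{co}\neq0$.

## VI. Illustrative example

Take four nodes, an arc $1\to2$ of weight two, and arcs $1\to3$, $2\to3$, $2\to4$, $3\to4$ of weight one. Then

$$
L=\begin{bmatrix}0&0&0&0\\-2&2&0&0\\-1&-1&2&0\\0&-1&-1&2\end{bmatrix}
$$

has the eigenvalues $0,2,2,2$. It is not diagonalizable, because $L-2I$ has rank three.

Let $c=1$ and $o=4$. The paths are $(1,2,4)$, $(1,3,4)$ and $(1,2,3,4)$, with weights $2$, $1$ and $2$. Thus $\delta_{14}=2$ and $\vartheta_{14}=3$, and (5) gives

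$$
h(s)=2(s+2)+(s+2)+2=3\big(s+\tfrac83\big).
$$

For the open loop $M(s)=(s+1)/s^2$, Theorem 2 yields

$$
T_{14}(s)=3\,\frac{(s+1)^3\big(s^2+\tfrac83s+\tfrac83\big)}{s^2\,(s^2+2s+2)^3}.
$$

As a check, forward substitution in $(zI+L)y=e_1r_1$ gives $y_4/r_1=(3z+8)/\big(z(z+2)^3\big)$. This is the same function when $z=s^2/(s+1)$.

## VII. Conclusion

The product form of [1] follows from Cramer's rule once the terms of the numerator are sorted by paths. The shortest paths fix the degree and the leading coefficient, and the agent model enters only through $z=1/M(s)$. Since no change of basis is made, the same argument covers every Jordan structure of the Laplacian.
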